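\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PSD}{\mathbb S_+}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\NRM}[1]{\left\Vert #1\right\Vert}
\newcommand{\nq}[1]{\Vert #1\Vert_{(q)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
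\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Meta-learning every semidefinite-representable structure\\ with a single convex program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ convex learning tasks in dimension $d$, with $m$ samples each, whose solutions lie in a common unknown symmetric convex set $K$. If $K$ were known, the minimax excess risk would be of order $\omega(K)/\sqrt m$, where $\omega$ is the Gaussian width. Efficient methods for an unknown $K$ have been designed one structure at a time: subspaces, clusters, dictionaries. We show that a single convex penalty handles every $K$ that can be described by a semidefinite program. For any integer $q\geq2$, with $d^{O(q)}$ tasks and in time polynomial in $n$, $m$ and $d^q$, it attains the known-structure rate up to a factor $O(s^{2/q}\ln(sd))$, where $s$ is the size of the program. It needs no information on $K$, no initialization, and no separation, incoherence or diversity condition. It also returns a representation on which a new task can be learnt at the same rate. The proof shows that every such $K$ lies in a low-degree sum-of-squares body of nearly the same width, by way of a hypercontractive inequality for square roots of matrix-valued functions. Finally, we prove that statistical query algorithms of complexity $d^{O(q)}$ must lose a factor $s^{\Omega(1/q)}$.
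\end{abstract}

\section{Introduction}

Many learning systems serve a large population of agents, each of which has too little data to fit its own model. Collaboration helps when the solutions of the agents have something in common: they may lie in a subspace, form a few clusters, or be sparse in the same basis. \emph{Meta-learning} aims to extract this common structure from the population, so that each agent needs only as many samples as if the structure had been given to it.

\citet{even2025} studied this problem for general convex losses, under a rank-$r$ assumption and under a cluster assumption. Their statistical argument is the same in both cases and depends only on the size of the constraint set. The computational side has no such unity. Both estimators are non-convex. The first is relaxed with the nuclear norm, with a guarantee that requires $m\gg\sqrt{rd}$ samples per agent instead of $m\gg r$, and no relaxation is given for the second. This suggests a general question: \emph{which shared structures can be meta-learnt in polynomial time, with nearly the sample size per agent that would suffice if they were known?}

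We prove that this is possible for every structure that an informed agent could impose by semidefinite programming, and that one estimator works for all of them.

Formally, agent $i\in[n]$ observes $m$ independent samples $\xi_{ij}\sim\cD_i$ and has a convex loss $F_i$. Its risk is $f_i(w)=\E F_i(w,\xi_{i1})$, and its model lies in $\Omega=\{w\in\R^d:\NRM w\leq B\}$. For $W=(w_1|\ldots|w_n)\in\Omega^n$, the test and training losses are
\[
f(W)=\frac1n\sum_{i=1}^nf_i(w_i),\qquad \cL(W)=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^mF_i(w_i,\xi_{ij}).
\]
A \emph{structure} is a compact convex set $K\subset\R^d$ with $K=-K$. We compare our estimator with the best models that respect the structure:
\[
f^\star_K=\frac1n\sum_{i=1}^n\ \min_{w\in K\cap\Omega}f_i(w).
\]
When each $f_i$ has a minimizer $w_i^\star$ in $K\cap\Omega$, this is the optimal test loss. We do not need to assume that it does.

\begin{definition}[Semidefinite structures]\label{def:sdp}
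Let $\PSD^s$ be the cone of positive semidefinite $s\times s$ matrices. We write $\cK_s$ for the family of structures of the form $K=\pi(\cA\cap\PSD^s)$, where $\cA$ is an affine space of symmetric matrices and $\pi$ is a linear map into $\R^d$.
\end{definition}

The statistical complexity of a structure is its Gaussian width $\omega(K)=\E\sup_{w\in K}\ip gw$, where $g\sim\cN(0,I_d)$.

\begin{example}\label{ex:structures}
In each of the following models, the objects that define $K$ are unknown to the learner.
\begin{enumerate}
\item \emph{Shared linear representation.} The $w_i^\star$ lie in a subspace of dimension $r$. Its intersection with $\Omega$ has $s=r+1$ and $\omega\leq B\sqrt r$.
\item \emph{Clusters and dictionaries.} We have $w_i^\star=\sum_{l\leq r}\alpha_{il}c_l$ with $\NRM{c_l}\leq B$ and $\NRM{\alpha_i}_1\leq\sqrt k$. Clusters correspond to $k=1$. The set $K=\sqrt k\conv(\pm c_l)$ has $s=2r$ and $\omega\leq B\sqrt{2k\ln(2r)}$.
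\item \emph{Analysis sparsity.} Here $K=\{w\in\Omega:\NRM{Tw}_1\leq\tau\}$ for a matrix $T$ with $N$ rows, and $s=2N+d+1$. Bounded total variation on an unknown graph is a special case.
\item \emph{Low-rank matrices in unknown coordinates.} We have $d=a^2$ and $w_i^\star=O\,\mathrm{vec}(M_i)$, where $O$ is an orthogonal $d\times d$ matrix and each $M_i\in\R^{a\times a}$ has rank at most $k$. The row and column spaces of $M_i$ vary freely with $i$. A rotated nuclear norm ball gives $s=2\sqrt d$ and $\omega\leq2B\sqrt k\,d^{1/4}$.
\end{enumerate}
Linear images preserve the size $s$, and sizes add under intersections and Minkowski sums. These models can therefore be combined freely.
\end{example}

\subsection{Related works}

\paragraph{Shared linear representations.}
Learning a shared quadratic penalty is a convex problem, equivalent to nuclear norm regularization \citep{argyriou2008}. It is analyzed by \citet{pontil2013}, \citet{boursier2022} and \citet{even2025}. Rates for estimating the subspace were obtained by \citet{tripuraneni2021} and sharpened by \citet{niu2024}, \citet{ding2026} and \citet{cai2026}. These results exploit a small linear span. In the last three models of Example~\ref{ex:structures}, the solutions may span all of $\R^d$.

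\paragraph{Clusters and dictionaries.}
For clustered agents with strongly convex losses, \citet{ghosh2020} prove convergence from a warm start. For mixtures of linear regressions, \citet{kong2020a} and \citet{jain2023} need some agents to hold about $\sqrt r$ samples. Higher moments reduce this number under Gaussian designs \citep{kong2020b,diakonikolas2024}. \citet{maurer2013} give risk bounds for multi-task sparse coding with a non-convex estimator. The closest precedent of our approach is the work of \citet{hazan2016} on unsupervised compression. They compete with the best dictionary of $r$ atoms without recovering it, through a sum-of-squares relaxation that loses a factor $r^{1/q}$ and uses $d^{O(q)}$ examples. We obtain a trade-off of the same shape for all semidefinite structures.

\paragraph{Learning a regularizer.}
The role of the Gaussian width of a known constraint set, and of its semidefinite relaxations, is developed by \citet{chandrasekaran2012} and \citet{chandrasekaran2013}. \citet{soh2019} proposed to learn linear images of the nuclear norm ball from data, as in Example~\ref{ex:structures}.4. They observe the vectors $w_i^\star$ directly, and prove local convergence of an alternating method under restricted isometry and isotropy conditions. We know of no earlier global polynomial-time guarantee at nearly the known-structure rate, even for this one model.

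\paragraph{Semidefinite programs and sums of squares.}
We use the factorization of slack functions of \citet{gouveia2013} and \citet{fiorini2015}, with a rescaling in the spirit of \citet{briet2015}. The idea of replacing one factor by a low-degree square comes from \citet{lee2015}, who used it to prove lower bounds; see also \citet{hopkins2017}. The degree in their approximation grows polynomially with the inverse accuracy, whereas we need accuracy $1/s$ at constant degree. We reach it by adding noise and arguing one coordinate at a time, as in the hypercontractive inequality of \citet{bonami1970} and its matrix version \citep{ball1994,benaroya2008}.

\subsection{Our contributions and outline of the paper}

Section~\ref{sec:setting} gives our assumption and identifies the rate of an agent who knows $K$. Section~\ref{sec:main} defines the estimator and states the main result, Theorem~\ref{thm:main}: this rate is nearly attained, simultaneously for all semidefinite structures. The same section gives the two results behind it (Theorems~\ref{thm:certificate} and~\ref{thm:sqrt}) and treats few-shot learning on a new task. Section~\ref{sec:lower} shows that our trade-off between samples and computation is optimal among statistical query algorithms, up to constants in the exponents. Complete proofs are in the appendix.

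\section{Setting, assumptions and notations}\label{sec:setting}

\paragraph{Notations.}
We assume $d\geq2$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\NRM\cdot$ for the Euclidean norm, $\NRM\cdot_F$ for the Frobenius norm, and $\NRM Y_{\psi_2}=\inf\{t>0:\E e^{Y^2/t^2}\leq2\}$. The support function of $K$ is $h_K(x)=\sup_{w\in K}\ip xw$.

The vector $z$ is uniform on $\{\pm1\}^d$. A scalar or matrix-valued function on the cube has a Fourier expansion $V(z)=\sum_{S\subset[d]}\hat V_Sz^S$, where $z^S=\prod_{k\in S}z_k$. We write $V^{=j}$ and $V^{\leq j}$ for its parts of degree $j$ and at most $j$, and $\NRM V_{L_t}=(\E\NRM{V(z)}_F^t)^{1/t}$. The noise operator is $T_\rho V=\sum_j\rho^jV^{=j}$.

\subsection{Main assumption}

The tasks are fixed and arbitrary, and all samples are independent. We only need the following control of the noise.

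\begin{assumption}\label{hyp:noise}
Each $F_i(\cdot,\xi)$ is convex on $\R^d$. For all $i$ and all $w,w'\in\Omega$, with $\xi\sim\cD_i$,
\[
\NRM{F_i(w,\xi)-F_i(w',\xi)-f_i(w)+f_i(w')}_{\psi_2}\leq\sigma\NRM{w-w'}.
\]
\end{assumption}

The gradient and Hessian conditions of \citet{even2025} lead to the subexponential version of this bound. We thus ask for lighter tails, but for no smoothness. Their examples are covered as follows.

\begin{example}
Let $F_i(w,(x,y))=\ell_i(\ip wx,y)$ with $\ell_i$ convex in its first argument, and suppose that $\NRM{\ip xu}_{\psi_2}\leq\NRM u$ for all $u$. The law of $(x,y)$ may depend on $i$ and need not follow any model.
\begin{enumerate}
\item If $\ell_i$ is $L$-Lipschitz, like the logistic, hinge and absolute losses, Assumption~\ref{hyp:noise} holds with $\sigma=CL$.
\item Suppose that $\ell_i'$ is $H$-Lipschitz, as for least squares, and that $\NRM{\ell_i'(0,y)}_{\psi_2}+HB\leq v$. Clip $\ell_i'$ to $[-L,L]$ and keep the value $\ell_i(0,y)$. The new loss is convex and $L$-Lipschitz, and it differs from the old one by at most $|\ip wx|\,(|\ell_i'(0,y)|+H|\ip wx|-L)_+$. For $L=Cv\sqrt{\ln(2m)}$, this has expectation at most $Bv/m$ on $\Omega$. Training with the clipped loss thus gives our bounds for the original risk, with $\sigma=Cv\sqrt{\ln(2m)}$ and an extra term $2Bv/m$.
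\end{enumerate}
\end{example}

\subsection{Baselines without collaboration and with a known structure}

An agent who knows $K$ can minimize its training loss over $K\cap\Omega$. By Talagrand's comparison inequality (Appendix~\ref{app:stat}), its expected excess risk is at most $C\sigma\omega(K)/\sqrt m$. An isolated agent has to take $K=\Omega$ and obtains $C\sigma B\sqrt{d/m}$. The known-structure rate cannot be improved for any $K$.

\begin{proposition}\label{prop:oracle}
Let $K\subset\Omega$ be a structure other than $\{0\}$. For all $n,m,\sigma$ and every estimator $\hat W\in\Omega^n$, even one that knows $K$, there are tasks satisfying Assumption~\ref{hyp:noise} such that
\[
\E f(\hat W)-f_K^\star\geq\frac{\sigma\,\omega(K)}{8\sqrt m}.
\]
\end{proposition}

One might hope to reach this rate by enclosing $K$ in a dictionary or in a union of subspaces. Both give convex hulls of ellipsoids, and such sets are too coarse.

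\begin{proposition}\label{prop:ellipsoids}
Let $d=a^2$, and let $K\subset\R^{a\times a}$ be the convex hull of $N$ centered, possibly degenerate, ellipsoids. If $K$ contains all rank-one matrices of unit norm, then $\omega(K)\geq c\sqrt d/\ln(2N)$.
\end{proposition}

In Example~\ref{ex:structures}.4, any such set with polynomial $N$ therefore has the width of the whole ball, up to a logarithm.

\section{Statistical bounds on the sum-of-squares estimator}\label{sec:main}

\subsection{The estimator and its generalization properties}

The object shared by our agents is a polynomial, which certifies that none of their models correlates much with random noise. Fix an integer $q\geq1$, and let
\[
\chi(z)=(z^S)_{|S|\leq q}\in\R^D,\qquad D=\sum_{j\leq q}\binom dj\leq(d+1)^q.
\]
Let $\Sigma_q$ be the cone of sums of squares of functions of degree at most $q$ on the cube. Its elements are the functions $P=\chi^\top\Gamma\chi$ with $\Gamma\in\PSD^D$. We have $\E P=\Tr\Gamma$, and the constant function $1$ has Gram matrix $\Gamma=I_D/D$. For $P\in\Sigma_q$, define
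\[
K_P=\{w\in\R^d:\ P+\ip\cdot w\in\Sigma_q\ \text{ and }\ P-\ip\cdot w\in\Sigma_q\}.
\]
This is a structure, and $h_{K_P}\leq P$ on the cube. Our penalty is
\[
\nq W=\min\{\E P:\ P\in\Sigma_q,\ \ w_1,\ldots,w_n\in K_P\}.
\]
The minimum is attained, because the sets $\{P\in\Sigma_q:\E P\leq R\}$ are compact. The constraints are \emph{jointly} convex in $(P,W)$, so that $\nq\cdot$ is a norm. It satisfies (Lemma~\ref{lem:basic})
\begin{equation}\label{eq:basic}
\tfrac1{\sqrt2}\max_i\NRM{w_i}\ \leq\ \nq W\ \leq\ \sqrt{\rank W}\,\max_i\NRM{w_i}.
\end{equation}
For $q=1$, the polynomial $P$ is quadratic and the penalty plays the role of the nuclear norm. Our estimator is
\begin{equation}\label{eq:estimator}
\hat W\in\argmin_{W\in\Omega^n}\Big\{\cL(W)+\lambda\nq W\Big\},\qquad\lambda=C_0\,\sigma\sqrt{\frac{\ln d}m},
\end{equation}
where $C_0$ is a sufficiently large absolute constant. Nothing in \eqref{eq:estimator} depends on $K$, on $s$ or on $\omega(K)$.

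To compute $\hat W$, one minimizes $\cL(W)+\lambda\E P$ over $W$, $P$ and $2n$ matrices $\Gamma_i^\pm\in\PSD^D$, under the linear constraints $\chi^\top\Gamma_i^\pm\chi=P\pm\ip\cdot{w_i}$. By \eqref{eq:basic} one may impose $\E P\leq2B\sqrt d$. The point $W=0$, $P=B\sqrt d$, $\Gamma_i^\pm=B\sqrt d\,I_D/D$ is strictly feasible. The ellipsoid method thus reaches relative accuracy $\eps$ with $\mathrm{poly}(n,m,D,\ln(1/\eps))$ operations and evaluations of the losses and their subgradients. The optimization error simply adds to the bound below.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{hyp:noise} holds, that $q\geq2$ and that $n\geq D\ln^2D$. With probability at least $1-e^{-n}$, simultaneously for all $s\geq1$ and all $K\in\cK_s$,
\[
f(\hat W)-f_K^\star\ \leq\ C\,s^{2/q}\ln(sd)\,\frac{\sigma\,\omega(K)}{\sqrt m}+2^{-n}\lambda B.
\]
\end{theorem}

The last term is exponentially small. The first is the lower bound of Proposition~\ref{prop:oracle} times $Cs^{2/q}\ln(sd)$. For any fixed $\gamma\in(0,1]$, the choice $q=\lceil4/\gamma\rceil$ gives a polynomial-time estimator that uses polynomially many tasks, and the first term is at most $\eps$ once
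\[
m\ \geq\ C\,s^\gamma\ln^2(sd)\,\frac{\sigma^2\omega(K)^2}{\eps^2}.
\]
Up to logarithms and the factor $\sigma^2B^2/\eps^2$, this means $r^\gamma$ samples per agent for $r$ clusters, $kr^\gamma$ for a dictionary, and $k\,d^{(1+\gamma)/2}$ for low-rank matrices in unknown coordinates. The choice $q=2+\lceil\ln s\rceil$ loses only a factor $C\ln(sd)$ in risk, at a quasi-polynomial cost. If the $f_i$ are $\mu$-strongly convex with minimizers $w_i^\star\in K\cap\Omega$, then $\frac1n\Vert\hat W-W^\star\Vert_F^2$ is at most $2/\mu$ times the bound of the theorem.

Theorem~\ref{thm:main} rests on the following geometric statement.

\begin{theorem}[Low-degree certificates]\label{thm:certificate}
For every $K\in\cK_s$ and every $q\geq2$, there is $P\in\Sigma_q$ such that
\[
K\subset K_P\qquad\text{and}\qquad\E P\leq C\,s^{2/q}\sqrt{\ln(sd)}\ \omega(K).
\]
\end{theorem}

The family $\cK_s$ is parameterized in a non-convex way by $(\cA,\pi)$. Theorem~\ref{thm:certificate} replaces it by the family $(K_P)$, over which one can optimize. Its proof uses the fact that, after noise, every function with positive semidefinite values has a square root whose Fourier weights decay geometrically.

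\begin{theorem}[Smooth square roots]\label{thm:sqrt}
Let $p\in(1,2)$, $\Lambda\geq1$ and $\rho>0$ satisfy $72\Lambda^p\rho^2\leq p-1$. For every $A:\{\pm1\}^d\to\PSD^s$, there are an integer $N$ and a function $V:\{\pm1\}^d\to\R^{N\times s}$ such that $T_\rho A=V^\top V$ and
\begin{equation}\label{eq:hyper}
\Tr\Big[\Big(\sum_{S\subset[d]}\Lambda^{|S|}\,\hat V_S\hat V_S^\top\Big)^p\Big]\leq\E\Tr\big[A(z)^p\big].
\end{equation}
In particular, for every $j\geq0$,
\begin{equation}\label{eq:levels}
\NRM{V^{=j}}_{L_2}^2\leq\Lambda^{-j}\,(sd^j)^{1-1/p}\,\big(\E\Tr[A(z)^p]\big)^{1/p}.
\end{equation}
\end{theorem}

The function $V$ need not be the pointwise square root $(T_\rho A)^{1/2}$. We build it by an induction that doubles the size of the matrices at each coordinate. This costs nothing, since $V$ appears only in the analysis.

\begin{proof}[Proof sketch for Theorems~\ref{thm:main} and~\ref{thm:certificate}]
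Semidefinite duality gives matrices $A(z),X_w\succeq0$ such that
\[
h_K(z)-\ip zw=\Tr(A(z)X_w)\qquad\text{for all }w\in K.
\]
We apply $T_\rho$ and discard the high degrees. On the left, the term that depends on $w$ is merely multiplied by $\rho$. On the right, Theorem~\ref{thm:sqrt} turns $A$ into a low-degree square plus a low-degree error $E(z)$ of relative size $1/s$. Completing the square absorbs $\Tr(E(z)X_w)$, for all $w$ at once, into a constant and a multiple of $\NRM{E(z)}_F^2$. This produces $P$.

On the statistical side, if all the $w_i$ lie in $K_P$ and the $z_i$ are independent sign vectors, then $\frac1n\sum_i\ip{z_i}{w_i}\leq\frac1n\sum_iP(z_i)$. Once $n$ exceeds $D$ by logarithmic factors, the right-hand side is of order $\E P$, uniformly over $P\in\Sigma_q$. Choosing $P$ from the data therefore costs only a constant factor in complexity.
\end{proof}

\subsection{Few-shot learning on a new task}

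The estimator does not identify $K$, but it learns a set that serves the same purpose. Let $\hat P$ attain $\nq{\hat W}$, and let $\hat K=K_{\hat P+B/n}$.

\begin{proposition}\label{prop:fewshot}
In the setting of Theorem~\ref{thm:main}, suppose that the tasks $(F_i,\cD_i)_{i\leq n+1}$ are drawn i.i.d., and that $\sup_\Omega f_i-\inf_\Omega f_i\leq\Delta$ almost surely. Let $\hat w_{n+1}$ minimize the training loss of agent $n+1$, on its own $m$ samples, over $\hat K\cap\Omega$. For each $K\in\cK_s$, with probability at least $1-2/n$ over the first $n$ agents,
\[
\E\Big[f_{n+1}(\hat w_{n+1})-\min_{K\cap\Omega}f_{n+1}\Big]\leq C\,s^{2/q}\ln(sd)\frac{\sigma\,\omega(K)}{\sqrt m}+C\Delta D\sqrt{\frac{\ln n}n}+\frac{2\lambda B}n,
\]
where the expectation is over the new task and its samples.
\end{proposition}

\section{The trade-off between samples and computation}\label{sec:lower}

We now ask whether polynomial resources could remove the factor $s^{2/q}$. Consider the tasks indexed by $\theta$ in the unit sphere $\cS^{d-1}$, with
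\[
\xi\sim\cN(\theta,I_d),\qquad F(w,\xi)=\tfrac12\NRM w^2-\ip\xi w.
\]
They satisfy Assumption~\ref{hyp:noise} with $B=1$ and $\sigma=2$, and the excess risk is $\frac12\NRM{w-\theta}^2$. An \emph{environment} is a law $\mu$ for $\theta$.

Following \citet{kearns1998}, a \emph{statistical query meta-learner} asks $Q$ adaptive queries $\phi:\cS^{d-1}\to[-1,1]$, and each time receives a number within $\tau$ of $\int\phi\,d\mu$. This includes the population mean of any bounded function of the dataset of an agent. It then receives $m$ samples of a new task $\theta\sim\mu$ and outputs $\hat w$. Its computation is otherwise unrestricted.

\begin{theorem}\label{thm:lower}
Fix an even $q\geq2$. Let $d$ be large enough, $s=2d^4$ and $m=\lfloor d/4\rfloor$. For every statistical query meta-learner with
\[
\frac Q{\tau^2}\leq\frac14\Big(\frac d{4q}\Big)^{q/2},
\]
there are $K\in\cK_s$, an environment supported in $K$, and valid answers to the queries, such that
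\[
\E\,\tfrac12\NRM{\hat w-\theta}^2\ \geq\ \frac1{16}\ \geq\ c\,\frac{s^{1/(16q)}}{\sqrt{\ln s}}\cdot\frac{\sigma\,\omega(K)}{\sqrt m}.
\]
\end{theorem}

In this model, coming within a factor $s^\gamma$ of the known-structure rate thus requires complexity $d^{\Omega(1/\gamma)}$. Our estimator does so with $d^{O(1/\gamma)}$ tasks and operations.

\section*{Conclusion and extensions}

For convex tasks, not knowing a semidefinite structure of size $s$ costs each agent at most a factor $s^\gamma$ in samples, up to logarithms, for any fixed $\gamma>0$. One convex program achieves this for all such structures, so there is no need to design a relaxation for each of them.

Three questions remain. First, our rate is $1/\sqrt m$. It is minimax for convex losses, but strongly convex losses allow $1/m$ for subspaces and clusters \citep{even2025}, and we do not obtain a universal version of this faster rate. Second, we use about $d^q$ tasks. Theorem~\ref{thm:lower} supports a dependence of this kind when $s$ is polynomial in $d$, but $d\,s^{O(q)}$ tasks might suffice when $s\ll d$. Third, we treat subexponential noise only for generalized linear models.

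\begin{thebibliography}{99}
\small
\bibitem[Argyriou et~al.(2008)]{argyriou2008} A.~Argyriou, T.~Evgeniou and M.~Pontil. Convex multi-task feature learning. \emph{Machine Learning}, 2008.
\bibitem[Atkinson and Han(2012)]{atkinson2012} K.~Atkinson and W.~Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.
\bibitem[Ball et~al.(1994)]{ball1994} K.~Ball, E.~Carlen and E.~Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Inventiones Mathematicae}, 1994.
\bibitem[Beckner(1992)]{beckner1992} W.~Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. \emph{PNAS}, 1992.
\bibitem[Ben-Aroya et~al.(2008)]{benaroya2008} A.~Ben-Aroya, O.~Regev and R.~de~Wolf. A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs. \emph{FOCS}, 2008.
\bibitem[Bonami(1970)]{bonami1970} A.~Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Annales de l'Institut Fourier}, 1970.
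\bibitem[Boursier et~al.(2022)]{boursier2022} E.~Boursier, M.~Konobeev and N.~Flammarion. Trace norm regularization for multi-task learning with scarce data. \emph{COLT}, 2022.
\bibitem[Bri\"et et~al.(2015)]{briet2015} J.~Bri\"et, D.~Dadush and S.~Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. \emph{Mathematical Programming}, 2015.
\bibitem[Cai et~al.(2026)]{cai2026} T.~Cai, A.~Chakraborty and S.~Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.
\bibitem[Chandrasekaran and Jordan(2013)]{chandrasekaran2013} V.~Chandrasekaran and M.~I. Jordan. Computational and statistical tradeoffs via convex relaxation. \emph{PNAS}, 2013.
\bibitem[Chandrasekaran et~al.(2012)]{chandrasekaran2012} V.~Chandrasekaran, B.~Recht, P.~Parrilo and A.~Willsky. The convex geometry of linear inverse problems. \emph{Foundations of Computational Mathematics}, 2012.
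\bibitem[Diakonikolas and Kane(2024)]{diakonikolas2024} I.~Diakonikolas and D.~Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.
\bibitem[Diakonikolas et~al.(2017)]{diakonikolas2017} I.~Diakonikolas, D.~Kane and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem[Ding et~al.(2026)]{ding2026} S.~Ding, F.~Du and C.~Fang. Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473, 2026.
\bibitem[Even and Massouli\'e(2025)]{even2025} M.~Even and L.~Massouli\'e. Meta-learning of shared linear representations beyond well-specified linear regression. arXiv:2501.18975, 2025.
\bibitem[Fiorini et~al.(2015)]{fiorini2015} S.~Fiorini, S.~Massar, S.~Pokutta, H.~R. Tiwary and R.~de~Wolf. Exponential lower bounds for polytopes in combinatorial optimization. \emph{Journal of the ACM}, 2015.
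\bibitem[Ghosh et~al.(2020)]{ghosh2020} A.~Ghosh, J.~Chung, D.~Yin and K.~Ramchandran. An efficient framework for clustered federated learning. \emph{NeurIPS}, 2020.
\bibitem[Gouveia et~al.(2013)]{gouveia2013} J.~Gouveia, P.~Parrilo and R.~Thomas. Lifts of convex sets and cone factorizations. \emph{Mathematics of Operations Research}, 2013.
\bibitem[Hazan and Ma(2016)]{hazan2016} E.~Hazan and T.~Ma. A non-generative framework and convex relaxations for unsupervised learning. \emph{NeurIPS}, 2016.
\bibitem[Hopkins et~al.(2017)]{hopkins2017} S.~Hopkins, P.~Kothari, A.~Potechin, P.~Raghavendra, T.~Schramm and D.~Steurer. The power of sum-of-squares for detecting hidden structures. \emph{FOCS}, 2017.
\bibitem[Jain et~al.(2023)]{jain2023} A.~Jain, R.~Sen, W.~Kong, A.~Das and A.~Orlitsky. Linear regression using heterogeneous data batches. arXiv:2309.01973, 2023.
\bibitem[Kearns(1998)]{kearns1998} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 1998.
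\bibitem[Kong et~al.(2020a)]{kong2020a} W.~Kong, R.~Somani, Z.~Song, S.~Kakade and S.~Oh. Meta-learning for mixed linear regression. \emph{ICML}, 2020.
\bibitem[Kong et~al.(2020b)]{kong2020b} W.~Kong, R.~Somani, S.~Kakade and S.~Oh. Robust meta-learning for mixed linear regression with small batches. \emph{NeurIPS}, 2020.
\bibitem[Lata{\l}a and Oleszkiewicz(1994)]{latala1994} R.~Lata{\l}a and K.~Oleszkiewicz. On the best constant in the Khinchin--Kahane inequality. \emph{Studia Mathematica}, 1994.
\bibitem[Lee et~al.(2015)]{lee2015} J.~R. Lee, P.~Raghavendra and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. \emph{STOC}, 2015.
\bibitem[Maurer et~al.(2013)]{maurer2013} A.~Maurer, M.~Pontil and B.~Romera-Paredes. Sparse coding for multitask and transfer learning. \emph{ICML}, 2013.
\bibitem[Niu et~al.(2024)]{niu2024} X.~Niu, L.~Su, J.~Xu and P.~Yang. Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919, 2024.
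\bibitem[Pontil and Maurer(2013)]{pontil2013} M.~Pontil and A.~Maurer. Excess risk bounds for multitask learning with trace norm regularization. \emph{COLT}, 2013.
\bibitem[Soh and Chandrasekaran(2019)]{soh2019} Y.~S. Soh and V.~Chandrasekaran. Learning semidefinite regularizers. \emph{Foundations of Computational Mathematics}, 2019.
\bibitem[Tripuraneni et~al.(2021)]{tripuraneni2021} N.~Tripuraneni, C.~Jin and M.~I. Jordan. Provable meta-learning of linear representations. \emph{ICML}, 2021.
\bibitem[Tropp(2015)]{tropp2015} J.~Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 2015.
\bibitem[Vershynin(2018)]{vershynin2018} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\newpage
\appendix

\section{Proofs of Section~\ref{sec:setting}}

\subsection{Proof of Proposition~\ref{prop:oracle}}

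Let $v=\sigma/2$. Draw independent $\theta_i\sim\cN(0,v^2I_d/m)$, and set $\cD_i=\cN(\theta_i,v^2I_d)$ and
\[
F_i(w,\xi)=-\ip\xi w+M\dist(w,K).
\]
Assumption~\ref{hyp:noise} holds for every $M\geq0$, and $\E f_K^\star=-v\,\omega(K)/\sqrt m$.

Let $\bar w_i$ be the projection of $\hat w_i$ on $K$. Since $\dist(\hat w_i,K)\leq B$,
\[
f_i(\hat w_i)\geq-\ip{\theta_i}{\bar w_i}-B(\NRM{\theta_i}-M)_+.
\]
The posterior mean $\bar\theta_i$ of $\theta_i$ given all the data has law $\cN(0,v^2I_d/(2m))$. Hence $\E\ip{\theta_i}{\bar w_i}\leq\E h_K(\bar\theta_i)=v\,\omega(K)/\sqrt{2m}$. Averaged over the prior, the excess risk is at least
\[
\frac12\Big(1-\frac1{\sqrt2}\Big)\frac{\sigma\,\omega(K)}{\sqrt m}-B\,\E(\NRM{\theta_1}-M)_+.
\]
The constant exceeds $1/8$, and the last term tends to $0$ as $M\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:ellipsoids}}

We have $h_K(x)=\max_{j\leq N}\NRM{T_jx}$ for some matrices $T_j$, and $\NRM{T_j}_F\leq C\,\E\NRM{T_jg}\leq C\omega(K)$. Let $x=uv^\top$ with independent $u,v\sim\cN(0,I_a)$. As a vector of $\R^d$, $x$ has identity covariance. It has degree two in $(u,v)$, so Gaussian hypercontractivity gives $(\E\NRM{T_jx}^t)^{1/t}\leq t\NRM{T_j}_F$ for $t\geq2$. With $t=2+\ln N$,
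\[
\E h_K(x)\leq N^{1/t}\,t\max_j\NRM{T_j}_F\leq C\omega(K)\ln(2N).
\]
On the other hand $h_K(x)\geq\NRM u\NRM v$, whose mean is at least $ca=c\sqrt d$. \qed

\section{Proofs of Section~\ref{sec:main}}

\subsection{A two-point inequality}

We use two standard facts, valid for $p\in(1,2)$ on positive semidefinite matrices: $M\mapsto\Tr M^p$ is convex, and $M\mapsto M^{p-1}$ is monotone for the order $\preceq$.

\begin{lemma}\label{lem:twopoint}
Let $p,\Lambda,\rho$ be as in Theorem~\ref{thm:sqrt}, and let $M,Z$ be symmetric matrices with $M\pm Z\succeq0$. Define symmetric matrices $U_0,U_1$ by $U_0\pm U_1=(M\pm\rho Z)^{1/2}$. Then
\[
\Tr\big[(U_0^2+\Lambda U_1^2)^p\big]\leq\tfrac12\Tr\big[(M+Z)^p\big]+\tfrac12\Tr\big[(M-Z)^p\big].
\]
\end{lemma}

\begin{proof}
Note that $\rho\leq1/2$. Since $M\pm Z\succeq0$, the kernel of $M$ is contained in that of $Z$. We restrict to the range of $M$ and assume $M\succ0$. For $|t|\leq1$ let $M_t=M+tZ$, so that
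\begin{equation}\label{eq:sandwich}
(1-|t|)M\preceq M_t\preceq(1+|t|)M.
\end{equation}
Let $\varphi(t)=\Tr M_t^p$. This function is convex and continuous on $[-1,1]$, and smooth in the interior. Put
\[
\delta=\frac{\varphi(1)+\varphi(-1)}2-\varphi(0)=\frac12\int_{-1}^1(1-|t|)\varphi''(t)\,dt.
\]
We must show that $\Tr[(U_0^2+\Lambda U_1^2)^p]-\Tr M^p\leq\delta$.

\emph{Step 1: $\varphi''(t)\leq36\delta$ for $|t|\leq1/2$.} We have $\varphi'(t)=p\Tr(ZM_t^{p-1})$, and $x^{p-1}=c_p\int_0^\infty(1-\frac u{x+u})u^{p-2}du$ for a constant $c_p>0$. Therefore
\begin{equation}\label{eq:second}
\varphi''(t)=p\,c_p\int_0^\infty\Tr(R_tZR_tZ)\,u^{p-1}du,\qquad R_t=(M_t+uI)^{-1}.
\end{equation}
If $|t|,|t'|\leq1/2$, then \eqref{eq:sandwich} gives $R_t\preceq3R_{t'}$. Since $ZR_tZ$ and $ZR_{t'}Z$ are positive semidefinite,
\[
\Tr(R_tZR_tZ)\leq3\Tr(R_{t'}ZR_tZ)\leq9\Tr(R_{t'}ZR_{t'}Z).
\]
Thus $\varphi''(t)\leq9\varphi''(t')$, and $\delta\geq\frac14\int_{-1/2}^{1/2}\varphi''(t')\,dt'\geq\varphi''(t)/36$.

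\emph{Step 2: a bound on $U_1$.} Fix $|t|\leq\rho$, and work in an eigenbasis of $M_t$, with eigenvalues $\gamma_a>0$. Evaluating \eqref{eq:second} and using the mean value theorem,
\[
\varphi''(t)=p\sum_{a,b}Z_{ab}^2\,\frac{\gamma_a^{p-1}-\gamma_b^{p-1}}{\gamma_a-\gamma_b}\geq p(p-1)\sum_{a,b}Z_{ab}^2\max(\gamma_a,\gamma_b)^{p-2},
\]
where the quotient is read as a derivative if $\gamma_a=\gamma_b$. The matrix $Y_t=\frac d{dt}M_t^{1/2}$ solves $M_t^{1/2}Y_t+Y_tM_t^{1/2}=Z$, so its entries are $Z_{ab}/(\sqrt{\gamma_a}+\sqrt{\gamma_b})$. Also $M^{p-1}\preceq2M_t^{p-1}$ by \eqref{eq:sandwich}. Hence
\[
\Tr(Y_t^2M^{p-1})\leq2\sum_{a,b}\frac{Z_{ab}^2\,\gamma_a^{p-1}}{(\sqrt{\gamma_a}+\sqrt{\gamma_b})^2}\leq2\sum_{a,b}Z_{ab}^2\max(\gamma_a,\gamma_b)^{p-2}\leq\frac{72\,\delta}{p(p-1)}.
\]
Now $U_1=\frac12\int_{-\rho}^\rho Y_t\,dt$. The triangle inequality for the norm $Y\mapsto\Vert YM^{(p-1)/2}\Vert_F$ gives
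\[
\Tr(U_1^2M^{p-1})\leq\frac{72\,\rho^2\delta}{p(p-1)}.
\]

\emph{Step 3: conclusion.} Averaging the identities $(U_0\pm U_1)^2=M\pm\rho Z$ gives $U_0^2+U_1^2=M$. The matrix $H=U_0^2+\Lambda U_1^2$ thus satisfies $H\preceq\Lambda M$ and $H-M=(\Lambda-1)U_1^2$. By convexity and then monotonicity,
\[
\Tr H^p-\Tr M^p\leq p\Tr\big(H^{p-1}(H-M)\big)\leq p\Lambda^p\Tr(M^{p-1}U_1^2)\leq\frac{72\Lambda^p\rho^2}{p-1}\,\delta\leq\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sqrt}}

We argue by induction on $d$, for all sizes $s$ at once. For $d=0$, take $V=A^{1/2}$.

For $d\geq1$, write $z=(y,b)$ with $b\in\{\pm1\}$, and $A(y,b)=M(y)+bZ(y)$. Lemma~\ref{lem:twopoint} gives matrices $U_0(y)$ and $U_1(y)$. Define
\[
R(y)=\begin{pmatrix}U_0(y)&\sqrt\Lambda\,U_1(y)\end{pmatrix},\qquad A'(y)=R(y)^\top R(y)\in\PSD^{2s},\qquad J(b)=\begin{pmatrix}I_s\\ b\,\Lambda^{-1/2}I_s\end{pmatrix}.
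\]
Since $RJ(b)=U_0+bU_1$, we have $J(b)^\top A'(y)J(b)=M(y)+\rho\,bZ(y)$. The matrix $J(b)$ does not depend on $y$, so applying the noise operator in $y$ gives
\[
T_\rho A(y,b)=J(b)^\top\,T_\rho A'(y)\,J(b).
\]
The matrix $A'$ has the same nonzero eigenvalues as $RR^\top=U_0^2+\Lambda U_1^2$. By the lemma, $\E\Tr[A'(y)^p]\leq\E\Tr[A(z)^p]$.

Let $V'$ be given by the induction hypothesis for $A'$, and set $V(y,b)=V'(y)J(b)$. Then $T_\rho A=V^\top V$. For $S\subset[d-1]$, split $\hat V'_S=(G_S\ \ H_S)$ into two blocks of $s$ columns. Then $\hat V_S=G_S$ and $\hat V_{S\cup\{d\}}=\Lambda^{-1/2}H_S$, so that
\[
\sum_{S\subset[d]}\Lambda^{|S|}\hat V_S\hat V_S^\top=\sum_{S\subset[d-1]}\Lambda^{|S|}(G_SG_S^\top+H_SH_S^\top)=\sum_{S\subset[d-1]}\Lambda^{|S|}\hat V'_S(\hat V'_S)^\top.
\]
This proves \eqref{eq:hyper}.

For \eqref{eq:levels}, let $\Xi_j=\sum_{|S|=j}\hat V_S\hat V_S^\top$. It has trace $\Vert V^{=j}\Vert_{L_2}^2$ and rank at most $sd^j$. By H\"older's inequality, $\Tr\Xi_j\leq(sd^j)^{1-1/p}(\Tr\Xi_j^p)^{1/p}$. Finally, $\Lambda^j\Xi_j$ is dominated by the sum in \eqref{eq:hyper}, so $\Lambda^{jp}\Tr\Xi_j^p\leq\E\Tr[A(z)^p]$. \qed

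\subsection{Proof of Theorem~\ref{thm:certificate}}

We use two classical inequalities on the cube.
\begin{itemize}
\item For a seminorm $h$ on $\R^d$, $(\E h(z)^2)^{1/2}\leq\sqrt2\,\E h(z)$ \citep{latala1994}.
\item A function of degree at most $j$ satisfies $\NRM V_{L_4}\leq3^{j/2}\NRM V_{L_2}$ \citep{bonami1970}. The matrix-valued case follows from the scalar one, by the triangle inequality in $L_2$ applied to $\sum_{a,b}V_{ab}^2$.
\end{itemize}
Assume $K\neq\{0\}$, write $h=h_K$, and let $\kappa=(\E h(z)^2)^{1/2}>0$. Jensen's inequality gives $\E h(z)\leq\sqrt{\pi/2}\,\omega(K)$, so $\kappa\leq C\omega(K)$.

For a given $R$, the sets $\{P\in\Sigma_q:\E P\leq R,\ w\in K_P\}$ are compact. By the finite intersection property, it suffices to treat a finite symmetric subset $K_0$ of $K$. We thus look for $P$, with the stated bound on $\E P$, such that $P-\ip\cdot w\in\Sigma_q$ for all $w\in K_0$. Averaging over $\pm w$ then shows that $P\in\Sigma_q$.

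\paragraph{Step 1: a normalized factorization.}
Write $K=\pi(\cA\cap\PSD^s)$, and take $X^\circ$ of maximal rank in $\cA\cap\PSD^s$. By convexity, its range contains the range of every element of that set. We restrict all matrices to this range. This can only decrease $s$, so we may assume $X^\circ\succ0$.

For each $z$, the program $\max\{\ip z{\pi(X)}:X\in\cA,\ X\succeq0\}$ is strictly feasible and has the finite value $h(z)$. By Slater's theorem there is a multiplier $A(z)\succeq0$ such that $\ip z{\pi(X)}+\Tr(A(z)X)$ has supremum $h(z)$ over $\cA$. An affine function bounded above on an affine space is constant. Hence
\begin{equation}\label{eq:slack}
h(z)-\ip z{\pi(X)}=\Tr(A(z)X)\qquad\text{for all }X\in\cA.
\end{equation}

For each $w\in K_0$, choose $X_w\in\cA\cap\PSD^s$ with $\pi(X_w)=w$. Let $\bar X\succ0$ maximize the determinant over the convex hull of $X^\circ$ and the $X_w$. First-order optimality gives $\Tr(\bar X^{-1}X_w)\leq s$. By \eqref{eq:slack} and the symmetry of $K$, $\Tr(A(z)\bar X)\leq2h(z)$. Replace $A(z)$ by $\bar X^{1/2}A(z)\bar X^{1/2}$ and $X_w$ by $\bar X^{-1/2}X_w\bar X^{-1/2}$. We obtain positive semidefinite matrices such that
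\begin{equation}\label{eq:factor}
h(z)-\ip zw=\Tr(A(z)X_w),\qquad\Tr A(z)\leq2h(z),\qquad\NRM{X_w}_F\leq\Tr X_w\leq s.
\end{equation}

\paragraph{Step 2: approximation by a low-degree square.}
Let $k=\lfloor q/2\rfloor\geq1$ and $\ell=\ln(3sd)>1$. Set
\[
p=1+\frac1\ell,\qquad\beta=\frac12\,s^{-1/(k+1)},\qquad\Lambda=\frac{3e}{\beta^2},\qquad\rho=(72\,\ell\,\Lambda^p)^{-1/2}.
\]
Since $\Lambda\leq12es$, we have $\Lambda^{p-1}\leq12e^2$. As $k+1\geq q/2$, this gives
\begin{equation}\label{eq:rho}
\rho^{-1}\leq C\,s^{2/q}\sqrt{\ln(sd)}.
\end{equation}
Theorem~\ref{thm:sqrt} provides $V$ with $T_\rho A=V^\top V$. By \eqref{eq:factor}, $(\E\Tr[A^p])^{1/p}\leq2\kappa$. Both $s^{1-1/p}$ and $d^{1-1/p}$ are at most $e$. Therefore \eqref{eq:levels} and Bonami's inequality give
\[
\NRM{V^{=j}}_{L_4}\leq\sqrt{2e\kappa}\,(3e/\Lambda)^{j/2}=\sqrt{2e\kappa}\,\beta^j.
\]
Let $U=V^{\leq k}$. Summing geometric series with ratio $\beta\leq1/2$,
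\[
\NRM V_{L_4},\ \NRM U_{L_4}\leq2\sqrt{2e\kappa},\qquad\NRM{V-U}_{L_4}\leq2\sqrt{2e\kappa}\,\beta^{k+1}\leq\frac{\sqrt{2e\kappa}}{2s}.
\]
Define $E=(T_\rho A)^{\leq2k}-U^\top U$. Since $U^\top U$ has degree at most $2k$, the function $E$ is an orthogonal projection of $V^\top V-U^\top U$. Hence
\begin{equation}\label{eq:error}
\NRM E_{L_2}\leq\big(\NRM V_{L_4}+\NRM U_{L_4}\big)\NRM{V-U}_{L_4}\leq\frac{4e\kappa}s\leq\frac{11\kappa}s.
\end{equation}

\paragraph{Step 3: the certificate.}
Apply $T_\rho$ to the identity in \eqref{eq:factor} and keep the degrees at most $2k$. For every $w\in K_0$,
\[
(T_\rho h)^{\leq2k}(z)-\rho\ip zw=\Vert U(z)X_w^{1/2}\Vert_F^2+\Tr(E(z)X_w).
\]
Let $\alpha=s^2/(11\kappa)$, and define a function $P$, independent of $w$, by
\[
\rho P(z)=(T_\rho h)^{\leq2k}(z)+\frac\alpha2\NRM{E(z)}_F^2+\frac{s^2}{2\alpha}.
\]
Then
\[
\rho\big(P(z)-\ip zw\big)=\Vert U(z)X_w^{1/2}\Vert_F^2+\frac1{2\alpha}\NRM{\alpha E(z)+X_w}_F^2+\frac{s^2-\NRM{X_w}_F^2}{2\alpha}.
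\]
The entries of $U$ and $E$ have degree at most $2k\leq q$, and the last term is a nonnegative constant by \eqref{eq:factor}. So $P-\ip\cdot w\in\Sigma_q$. Finally, \eqref{eq:error} gives
\[
\rho\,\E P\leq\kappa+\frac{11\kappa}2+\frac{11\kappa}2=12\kappa,
\]
and we conclude with \eqref{eq:rho}. \qed

\subsection{Concentration bounds}\label{app:stat}

We use the following results.
\begin{itemize}
\item \emph{Talagrand's comparison inequality} \citep[Theorems 8.5.5 and 8.6.1]{vershynin2018}. Let $(Y_t)_{t\in T}$ be a centered continuous process on a subset of a Euclidean space, with $\NRM{Y_t-Y_{t'}}_{\psi_2}\leq L\NRM{t-t'}$. Then $\E\sup_{t,t'}|Y_t-Y_{t'}|\leq CL\,\omega(T)$. Moreover, with probability at least $1-2e^{-u^2}$, this supremum is at most $CL(\omega(T)+u\,\mathrm{diam}\,T)$.
\item \emph{The matrix Chernoff inequality} \citep[Theorem 5.1.1]{tropp2015}. For independent $Y_i\in\PSD^D$ with $\lambda_{\max}(Y_i)\leq L$, we have $\E\lambda_{\max}(\sum_iY_i)\leq(e-1)\lambda_{\max}(\sum_i\E Y_i)+L\ln D$.
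\item \emph{The contraction principle.} If $|b_k|\leq a_k$ for all $k$ and the $z_k$ are independent signs, then $\E\sup_{t\in T}\sum_kb_kz_kt_k\leq\E\sup_{t\in T}\sum_ka_kz_kt_k$.
\end{itemize}

\begin{lemma}\label{lem:basic}
The inequalities \eqref{eq:basic} hold. Moreover, $\omega(K_P)\leq\sqrt{2\ln(2d)}\,\E P$ for every $P\in\Sigma_q$.
\end{lemma}

\begin{proof}
If $w\in K_P$, then $\E P\geq\E|\ip zw|\geq\NRM w/\sqrt2$. For the upper bound, let $b=\max_i\NRM{w_i}>0$, and let $\Pi$ be the orthogonal projection on the span of the $w_i$, of rank $r$. The function $P=\frac b2(\sqrt r+\NRM{\Pi z}^2/\sqrt r)$ has mean $b\sqrt r$, and
\[
P\pm\ip z{w_i}=\frac b{2\sqrt r}\NRM{\Pi z\pm\frac{\sqrt r}bw_i}^2+\frac{\sqrt r}{2b}\big(b^2-\NRM{w_i}^2\big)\in\Sigma_1.
\]
For the last claim, condition on the absolute values of the coordinates of $g$. Contraction gives $\omega(K_P)\leq\E\NRM g_\infty\,\E h_{K_P}(z)\leq\sqrt{2\ln(2d)}\,\E P$.
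\end{proof}

\begin{lemma}\label{lem:width}
If $n\geq D\ln^2D$, the unit ball of $\nq\cdot$ in $\R^{d\times n}$ has Gaussian width at most $Cn\sqrt{\ln d}$.
\end{lemma}

\begin{proof}
Let $g_1,\ldots,g_n$ be independent standard Gaussian vectors, with sign vectors $z_i$, and let $a_i=\NRM{g_i}_\infty$. By contraction, the width is at most $\E\sup_W\sum_ia_i\ip{z_i}{w_i}$. If $\nq W\leq1$, there is $\Gamma\succeq0$ with $\Tr\Gamma\leq1$ such that $\ip{z_i}{w_i}\leq\chi(z_i)^\top\Gamma\chi(z_i)$ for all $i$. The width is therefore at most
\[
\E\lambda_{\max}\Big(\sum_ia_i\,\chi(z_i)\chi(z_i)^\top\Big).
\]
We have $\E\chi\chi^\top=I_D$ and $\NRM\chi^2=D$. Applied conditionally on the $a_i$, the matrix Chernoff inequality bounds this quantity by
\[
2n\,\E a_1+D\ln D\ \E\max_ia_i\leq2n\sqrt{2\ln(2d)}+D\ln D\sqrt{2\ln(2nd)}.
\]
The last term divided by $n$ decreases with $n$. It is at most $C$ at $n=D\ln^2D$, because $D>d$.
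\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\cE(W)=(\cL-f)(W)-(\cL-f)(0)$. By independence and Assumption~\ref{hyp:noise},
\[
\NRM{\cE(W)-\cE(W')}_{\psi_2}\leq\frac{C\sigma}{n\sqrt m}\NRM{W-W'}_F.
\]
The set $T_R=\{W\in\Omega^n:\nq W\leq R\}$ contains $0$. It has width at most $CRn\sqrt{\ln d}$ by Lemma~\ref{lem:width}, and diameter at most $2R\sqrt{2n}$ by \eqref{eq:basic}. Apply Talagrand's inequality with $u=\sqrt{3n}$. If $C_0$ is large enough, then with probability at least $1-2e^{-3n}$,
\[
\sup_{W\in T_R}|\cE(W)|\leq\frac{\lambda R}4.
\]
Take a union bound over $R_j=2^{-j}B\sqrt d$ for $0\leq j\leq2n$. The failure probability is at most $(4n+2)e^{-3n}\leq e^{-n}$. We have $T_{R_0}=\Omega^n$ by \eqref{eq:basic}, and $R_{2n}\leq2^{-n}B$ because $n\geq d$. On the resulting event,
\[
|\cE(W)|\leq\frac\lambda2\big(\nq W+2^{-n}B\big)\qquad\text{for all }W\in\Omega^n.
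\]
Combining this with the optimality of $\hat W$ in \eqref{eq:estimator}, we get, for all $W\in\Omega^n$,
\[
f(\hat W)+\frac\lambda2\nq{\hat W}\leq f(W)+\frac{3\lambda}2\nq W+2^{-n}\lambda B.
\]
Now let $K\in\cK_s$, and let $w_i$ minimize $f_i$ over $K\cap\Omega$. Then $f(W)=f_K^\star$, and Theorem~\ref{thm:certificate} gives $\nq W\leq Cs^{2/q}\sqrt{\ln(sd)}\,\omega(K)$. Hence
\begin{equation}\label{eq:strong}
f(\hat W)+\frac\lambda2\nq{\hat W}\leq f_K^\star+C\,s^{2/q}\ln(sd)\frac{\sigma\,\omega(K)}{\sqrt m}+2^{-n}\lambda B.
\end{equation}
The event does not depend on $K$, which proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:fewshot}}

Subtracting constants, assume $f_i(0)=0$. For a fixed structure $K'$, the quantity $f^\star_{K'}$ is an average of $n$ i.i.d.\ variables in $[-\Delta,0]$. Write $\Phi(K')$ for its expectation. Both $f^\star_{K'}$ and $\Phi(K')$ decrease when $K'$ grows.

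Let $\eta=B/(2n)$. Take an $(\eta/D)$-net of $\{\Gamma\in\PSD^D:\Tr\Gamma\leq B\sqrt d\}$ in Frobenius norm, of cardinality at most $(1+4nD\sqrt d)^{D^2}$. Let $\eps=C\Delta D\sqrt{\ln(n)/n}$. By Hoeffding's inequality, with probability at least $1-1/n$, we have $|f^\star_{K'}-\Phi(K')|\leq\eps$ for $K'=K$ and for every $K'=K_{P+\eta}$ with $P=\chi^\top\Gamma\chi$ and $\Gamma$ in the net.

By \eqref{eq:basic}, a Gram matrix of $\hat P$ is within $\eta/D$ of a point of the net. Let $P$ be the corresponding polynomial. The constant $\eta$ has Gram matrix $\eta I_D/D$, so $\eta\pm(P-\hat P)\in\Sigma_q$. Therefore $K_{\hat P}\subset K_{P+\eta}\subset\hat K$. Since every $\hat w_i$ lies in $K_{\hat P}$,
\[
\Phi(\hat K)\leq\Phi(K_{P+\eta})\leq f^\star_{K_{P+\eta}}+\eps\leq f(\hat W)+\eps.
\]
The new agent is independent of $\hat K$. For $C_0$ large enough, Talagrand's inequality and Lemma~\ref{lem:basic} give
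\[
\E f_{n+1}(\hat w_{n+1})\leq\Phi(\hat K)+\frac{C\sigma\,\omega(\hat K)}{\sqrt m}\leq f(\hat W)+\eps+\frac\lambda2\Big(\nq{\hat W}+\frac Bn\Big).
\]
We conclude with $f_K^\star\leq\Phi(K)+\eps$ and with \eqref{eq:strong}, which fails with probability at most $e^{-n}\leq1/n$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We hide a moment-matching environment by a random rotation, a strategy due to \citet{diakonikolas2017}. Let $\mu_0$ be the uniform law on $\cS^{d-1}$; in this section, $L_t$ norms refer to $\mu_0$. The integer $q$ is fixed and $d\to\infty$. We use three facts about the sphere.
\begin{itemize}
\item A polynomial $P$ of degree at most $q$ satisfies $\NRM P_{L_8}\leq7^{q/2}\NRM P_{L_2}$ \citep{beckner1992}.
\item Let $\phi=\sum_t\phi_t$ be an expansion in spherical harmonics, and let $O$ be a uniformly random orthogonal matrix. The Funk--Hecke formula gives $\E\,\phi(O\theta)\phi(O\theta')=\sum_t\NRM{\phi_t}_{L_2}^2G_t(\ip\theta{\theta'})$, where $G_t$ is the Gegenbauer polynomial of degree $t$ with $G_t(1)=1$.
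\item We have $G_t(x)=\E(x+\mathrm i\sqrt{1-x^2}\,\zeta)^t$, where $\zeta$ is a coordinate of a uniform point of $\cS^{d-2}$. For the last two facts, see \citet[Chapter 2]{atkinson2012}.
\end{itemize}

\begin{lemma}\label{lem:design}
For $d$ large enough, there are $K\in\cK_{2d^4}$ with $\omega(K)\leq Cd^{1/2-1/(4q)}\sqrt{\ln d}$, and a law $\mu$ on $K\cap\cS^{d-1}$ that agrees with $\mu_0$ on all polynomials of degree at most $q$.
\end{lemma}

\begin{proof}
Let $N=d^4$ and $k=\lceil d^{1-1/(2q)}\rceil$. Draw independent $g_1,\ldots,g_N\sim\cN(0,I_d)$. For each $k$-subset $I$ of $[N]$, put $g_I=\sum_{l\in I}g_l$ and $\theta_I=g_I/\NRM{g_I}$. Since $k\ln N=o(d)$, Gaussian concentration and a union bound give, with probability $1-o(1)$,
\[
\NRM{g_l}\leq\tfrac32\sqrt d\ \text{ for all }l,\qquad\NRM{g_I}\geq\tfrac12\sqrt{kd}\ \text{ for all }I.
\]
On this event, all the $\theta_I$ lie in $K=3\sqrt k\conv(\pm g_l/\NRM{g_l})$. This set belongs to $\cK_{2N}$ and has width at most $3\sqrt{2k\ln(2N)}$.

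Let $\nu$ be the law of $\theta_I$ for a uniform $I$. Let $\delta^2=\sum_Y(\int Yd\nu)^2$, where $Y$ ranges over an orthonormal basis of the spherical harmonics of degrees $1$ to $4q$. If $|I\cap I'|=J$, then $g_I/\sqrt k$ and $g_{I'}/\sqrt k$ are standard Gaussian vectors with correlation $J/k$. If $Y$ has degree $t$, polar coordinates show that $x\mapsto Y(x/\NRM x)$ has unit norm in Gaussian space and is orthogonal to all polynomials of degree less than $t$. Its Hermite expansion then gives $\E\,Y(\theta_I)Y(\theta_{I'})\leq(J/k)^t$. There are at most $(2d)^t/t!$ basis elements of degree $t$. For independent uniform $I$ and $I'$, we deduce
\[
\E\delta^2\leq(2d/k)^{4q}\,\E(e^J-1).
\]
From $\E\binom Jj\leq\binom kj(k/N)^j$ we get $\E e^J\leq(1+2k/N)^k\leq1+4k^2/N$. Thus $\E\delta^2\leq2^{4q+2}k^2/d^2=o(1)$. Fix vectors $g_l$ for which the event above holds and $\delta=o(1)$. By Cauchy--Schwarz, every polynomial $P$ of degree at most $4q$ satisfies
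\begin{equation}\label{eq:approxdesign}
\Big|\int P\,d\nu-\int P\,d\mu_0\Big|\leq\delta\NRM P_{L_2}.
\end{equation}

Suppose that no law on the points $\theta_I$ matches $\mu_0$ up to degree $q$. By separation, there is a polynomial $P$ of degree at most $q$, positive at every $\theta_I$, with $\int P\,d\mu_0=0$ and $\NRM P_{L_2}=1$. Applying \eqref{eq:approxdesign} to $P$, $P^2$ and $P^4$ gives
\[
\int|P|\,d\nu\leq\delta,\qquad\int P^2d\nu\geq1-7^q\delta,\qquad\int P^4d\nu\leq(1+\delta)7^{2q}.
\]
For small $\delta$, this contradicts H\"older's inequality $(\int P^2d\nu)^3\leq(\int|P|\,d\nu)^2\int P^4d\nu$.
\end{proof}

Take $K$ and $\mu$ from the lemma. Let $O$ be a uniformly random orthogonal matrix, and let $\mu_O$ be the image of $\mu$ under $O$. It is supported in $OK$, which belongs to $\cK_s$ and has the same width as $K$.

\paragraph{Queries reveal little.}
For a query $\phi$, the Funk--Hecke formula gives
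\[
\E_O\Big(\int\phi\,d\mu_O-\int\phi\,d\mu_0\Big)^2=\sum_{t\geq1}\NRM{\phi_t}_{L_2}^2\iint G_t(\ip\theta{\theta'})\,d\mu(\theta)\,d\mu(\theta').
\]
The terms with $t\leq q$ vanish by moment matching. For $t>q$, we use $|x+\mathrm i\sqrt{1-x^2}\,\zeta|^2\leq\min(1,x^2+\zeta^2)$ to obtain
\[
|G_t(x)|\leq\E(x^2+\zeta^2)^{q/2}\leq2^{q/2-1}(x^q+\E\zeta^q).
\]
A coordinate of a uniform point of $\cS^{j-1}$ has $q$-th moment at most $(q/j)^{q/2}$. By moment matching, this applies with $j=d$ to $\ip\theta{\theta'}$ under $\mu\otimes\mu$. Since $\sum_t\NRM{\phi_t}_{L_2}^2\leq1$, the mean square above is at most $(2q/(d-1))^{q/2}\leq(4q/d)^{q/2}$.

Let the oracle answer $\int\phi\,d\mu_0$ whenever this is valid, and $\int\phi\,d\mu_O$ otherwise. Fix the internal randomness of the learner, and consider the run in which every answer is $\int\phi\,d\mu_0$. Its queries and its final rule $\hat w_0(\xi_1,\ldots,\xi_m)$ do not depend on $O$. By Chebyshev's inequality and a union bound, the actual run differs from this one with probability at most $Q\tau^{-2}(4q/d)^{q/2}\leq1/4$.

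\paragraph{A fixed rule fails.}
Averaged over $O$, the new task $\theta$ is uniform on the sphere. Suppose first that the samples are drawn from $\cN(0,I_d)$, independently of $\theta$. The event $\NRM{\hat w_0-\theta}\leq1/2$ forces $\ip\theta{\hat w_0/\NRM{\hat w_0}}\geq\sqrt3/2$, so it has probability at most $e^{-3d/8}$. The true joint law of $(\theta,\xi_1,\ldots,\xi_m)$ has a density with second moment $e^m$ with respect to this one. By Cauchy--Schwarz, the true probability of the event is at most $e^{m/2-3d/16}\leq e^{-d/16}\leq1/4$.

Thus $\NRM{\hat w-\theta}>1/2$ with probability at least $1/2$. For some $O$, the expected excess risk is therefore at least $1/16$. Finally, Lemma~\ref{lem:design} gives
\[
\frac{\sigma\,\omega(K)}{\sqrt m}\leq Cd^{-1/(4q)}\sqrt{\ln d}\leq Cs^{-1/(16q)}\sqrt{\ln s},
\]
which is the second inequality of the theorem. \qed

\end{document}
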